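\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\newcommand{\fd}{\mathfrak{d}}
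\newcommand{\fP}{\mathfrak{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\ndim}{ndim}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title[Universal approximation of adapted processes by neural SDEs]{Universal approximation of adapted processes by neural stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine the closure of the solutions to neural stochastic differential equations in $\R^k$, $k \geq 2$, driven by a given $d$-dimensional Brownian motion. Convergence is in $L^p$, uniformly in time and on compact sets of initial values. The closure consists of the continuous adapted processes that use at most $k$ directions of the noise at each time, and the best approximation error for every other process is identified up to a factor of two. The target need not be Markovian or solve any equation. In particular, neural stochastic differential equations are dense in the space of all continuous adapted processes, without any hidden state, if and only if $k \geq \max(2,d)$.
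\end{abstract}

\maketitle

\section{Introduction}

A neural stochastic differential equation (neural SDE) is an It\^o equation whose drift and diffusion coefficient are neural networks, evaluated at the current time and state. Such equations are trained as generative models for time series, see~\cite{TR19,LWCD20}, and as models of financial markets, see~\cite{CKT20,CRW23}. The data in these applications need not come from a Markov diffusion with regular coefficients. One would therefore like to know exactly which processes are limits of neural SDEs, for a given state dimension~$k$ and a given $d$-dimensional Brownian motion.

The starting point of this paper is the universal approximation result of Kwossek, Pr\"omel and Teichmann~\cite[Lemma~3.3]{KPT25}. They consider an SDE with continuous Markovian coefficients of linear growth for which pathwise uniqueness holds, and show that its solution is a limit of neural SDEs in $L^2$, uniformly in time and on compact sets of initial values. Their proof approximates the coefficients under a growth constraint and applies the stability theorem of~\cite{KN88}. For regular coefficients, error estimates are given in~\cite{KPT25,CFK24}. The results known to us for more general targets either weaken the notion of approximation or enlarge the state. Mimicking theorems match marginal distributions, see~\cite{Gyo86,BS13}, and the structured neural SDEs of~\cite{PIC26} are universal for terminal laws. Signature methods approximate path-dependent functionals, but with a state dimension that grows with the accuracy, see~\cite{HFH23,CP25}. In the opposite direction, Kratsios, Livieri and Schmocker~\cite{KLS26} show that finite-dimensional Markovian models form a meagre subset of the square-integrable predictable processes, which leaves open whether they are dense.

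In this paper, we describe the closure for all $k \geq 2$ and $d \geq 1$, using the same networks and the same mode of convergence as~\cite{KPT25}, in any $L^p$. The description rests on the \emph{noise dimension} of an adapted process. This is the least number $m$ such that the process is unchanged when $m$ predictably chosen directions of the Brownian motion are kept and the others are resampled. Theorem~\ref{thm: main} states that a continuous adapted process, depending continuously on its initial value, is a limit of neural SDEs if and only if its noise dimension is at most~$k$. It also determines the best approximation error for an arbitrary target up to a factor of two. Thus, for $k \geq 2$, the continuity, the linear growth and the Markovian form of the coefficients can all be removed from the result of~\cite{KPT25}. If also $k \geq d$, neither uniqueness nor an equation is needed: every continuous adapted process is a limit, and small additive noise suffices. Both conditions on $k$ are necessary for this density. For $k=1$ we show that pathwise uniqueness cannot be dropped from~\cite[Lemma~3.3]{KPT25}, but we do not determine the closure. We obtain no bounds on the size of the networks.

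The proof does not approximate any coefficients of the target. It replaces the target by a finite automaton that observes $k$ directions of the noise, and stores the state of the automaton in small displacements of the solution. Several ingredients have precedents. Storing a memory in the digits of a real-valued state is familiar from recurrent networks, see~\cite{SS95}. Contracting disjoint cubes and steering them to given points is a standard device for neural ordinary differential equations, where monotonicity is known to be an obstruction in dimension one, see~\cite{LLS23,RZ23}. Splitting a Brownian motion along the kernel of the diffusion coefficient is taken from~\cite{Che02}.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: networks} collects the required facts on neural networks. Section~\ref{sec: noise dimension} introduces the noise dimension. Section~\ref{sec: UAP} contains the main theorem, its proof and its consequences.

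\section{Neural SDEs under a linear growth constraint}\label{sec: networks}

In this section, we fix the setting and reduce the approximation by neural SDEs to the approximation by SDEs with Lipschitz coefficients.

\medskip

Let $T>0$, $k,d \in \N$, $p \in [1,\infty)$, and let $K \subset \R^k$ be compact and non-empty. Vectors and matrices carry the Euclidean norm $|\cdot|$, closed balls are denoted by $\bar B(x,r)$, and $|y|_\infty := \sup_{t \in [0,T]} |y_t|$ for a path $y$. The following notion is \cite[Definition~2.1]{KPT25}.

\begin{definition}\label{def: UAP}
  A set $\cN \subset C([0,T] \times \R^k;\R^{n_1 \times n_2})$ has the \textup{universal approximation property under a linear growth constraint} if each continuous $f$ with $|f(t,x)| \leq C_f(1+|x|)$ admits a constant $\widetilde C_f$ such that $f$ is a locally uniform limit of functions $\varphi \in \cN$ satisfying $|\varphi(t,x)| \leq \widetilde C_f (1+|x|)$ on $[0,T] \times \R^k$.
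\end{definition}

\begin{assumption}\label{ass: networks}
  The sets $\cN_1 \subset C([0,T] \times \R^k;\R^k)$ and $\cN_2 \subset C([0,T] \times \R^k;\R^{k \times d})$ consist of Lipschitz continuous functions and have the property of Definition~\ref{def: UAP}.
\end{assumption}

Several architectures with this property are given in~\cite[Section~2]{KPT25}. In fact, one hidden layer is enough for every non-affine Lipschitz activation function, including ReLU. This is a variant of known global approximation results, see~\cite{CST24,NS24,vN24}, and we include the short proof for completeness.

\begin{proposition}
  Let $\rho \colon \R \to \R$ be Lipschitz continuous and not affine. Then the finite sums of functions $z \mapsto w \rho(a^\top z + c)$, where $z=(t,x)$, $w \in \R^{n_1 \times n_2}$, $a \in \R^{k+1}$ and $c \in \R$, have the property of Definition~\ref{def: UAP}.
\end{proposition}

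\begin{proof}
  For some $h$, the bounded continuous function $\rho_h := \rho(\cdot + h) - \rho$ is not constant, since otherwise $\rho - \rho(0)$ would be additive and hence linear. By~\cite[Theorem~5]{Hor91}, no non-zero finite signed measure on $\R^{k+1}$ annihilates all functions $\rho_h(a^\top z + c)$. Put $\psi(z) := 1+|z|$. By the Hahn--Banach theorem, the functions $\rho_h(a^\top z + c)/\psi(z)$ span a dense subspace of $C_0(\R^{k+1})$.

  Given $f$ and $n \in \N$, extend and cut off $f$ to obtain a compactly supported continuous function $f_n$ on $\R^{k+1}$ with $f_n = f$ on $[0,T] \times \bar B(0,n)$ and $|f_n| \leq |f|$ on $[0,T] \times \R^k$. Approximating the components of $f_n/\psi$, we find a network $\varphi_n$ with $|\varphi_n - f_n| \leq \psi/n$. Then $\varphi_n \to f$ locally uniformly, and we may take $\widetilde C_f = C_f + 1 + T$.
\end{proof}

Solutions to neural SDEs, and hence their limits, are functionals of the driving Brownian motion. We therefore work on the Wiener space $(\Omega,\cF,\P)$ of $\R^d$-valued paths on $[0,T]$, with coordinate process $W$ and augmented natural filtration $(\cF_t)$. We refer to~\cite{KS91} for the standard facts of stochastic calculus used below. The norm of $L^p$ is denoted by $\|\cdot\|_p$. Let $\cS^p$ be the space of continuous adapted $\R^k$-valued processes $Y$ with
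\begin{equation*}
  \|Y\|_{\cS^p} := \E\big[|Y|_\infty^p\big]^{1/p} < \infty .
\end{equation*}
We use the same norm for non-adapted processes, and regard $Y \in \cS^p$ as a Borel map $\Omega \to C([0,T];\R^k)$. The space of targets is
\begin{equation*}
  \cS^p_K := \big\{ Y = (Y^x)_{x \in K} \,:\, x \mapsto Y^x \text{ is continuous from } K \text{ to } \cS^p, \; Y^x_0 = x \big\},
\end{equation*}
with the complete metric $\sup_{x \in K} \|Y^x - Z^x\|_{\cS^p}$.

We call coefficients $b \colon [0,T] \times \R^k \to \R^k$ and $\sigma \colon [0,T] \times \R^k \to \R^{k \times d}$ \emph{admissible} if they are continuous, and Lipschitz continuous in $x$ uniformly in $t$. In this case $X^{b,\sigma,x}$ denotes the unique solution to
\begin{equation}\label{eq: sde}
  X_t = x + \int_0^t b(u,X_u) \dd u + \int_0^t \sigma(u,X_u) \dd W_u, \qquad t \in [0,T],
\end{equation}
and $(X^{b,\sigma,x})_{x \in K} \in \cS^p_K$. Equation~\eqref{eq: sde} is a \emph{neural SDE} if $b \in \cN_1$ and $\sigma \in \cN_2$. The next lemma is essentially contained in~\cite[Proposition~3.6]{KPT25}.

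\begin{lemma}\label{lem: Lipschitz}
  Suppose Assumption~\ref{ass: networks}, and let $b,\sigma$ be admissible. There exist $b_n \in \cN_1$ and $\sigma_n \in \cN_2$ such that $\sup_{x \in K} \|X^{b_n,\sigma_n,x} - X^{b,\sigma,x}\|_{\cS^p} \to 0$. The same holds with $\sigma$ in place of $\sigma_n$.
\end{lemma}

\begin{proof}
  We may assume $p \geq 2$. Choose $b_n,\sigma_n$ with a common linear growth bound and within $1/n$ of $b,\sigma$ on $[0,T] \times \bar B(0,n)$. The choice $\sigma_n = \sigma$ also has these properties. Write $X^n$ and $X$ for the two solutions. The growth bound implies that $\E[|X^n|_\infty^{2p}]$ is bounded in $n$ and $x \in K$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities, applied with the Lipschitz constant of $b$ and $\sigma$, give
  \begin{align*}
    \E\big[|X^n - X|_\infty^p\big]
    &\leq C\, \E \Big[ \int_0^T \big(|b_n - b| + |\sigma_n - \sigma|\big)^p(t,X^n_t) \dd t \Big] \\
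    &\leq C' \Big( n^{-p} + \E\big[(1+|X^n|_\infty)^p \1_{\{|X^n|_\infty > n\}}\big] \Big) \leq C'' n^{-p},
  \end{align*}
  with constants independent of $n$ and $x \in K$.
\end{proof}

\section{Noise dimension of adapted processes}\label{sec: noise dimension}

In this section, we measure how many directions of the Brownian motion a process uses, and show that this number cannot increase in a limit.

\subsection{Resampling the Brownian motion}

For $m \in \N_0$, let $\fP_m$ be the compact set of orthogonal projections of $\R^d$ of rank at most $m$, and let $\cP_m$ be the set of predictable $\fP_m$-valued processes on $\Omega$. On $(\Omega \times \Omega, \P \otimes \P)$ we denote the two coordinates by $W$ and $W'$, use their augmented joint filtration, and identify a functional $F$ on $\Omega$ with $F(W)$. For $\Pi \in \cP_m$, set
\begin{equation*}
  W^\Pi_t := \int_0^t \Pi_u \dd W_u + \int_0^t (I - \Pi_u) \dd W'_u, \qquad t \in [0,T].
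\end{equation*}
By L\'evy's characterization, $W^\Pi$ is a Brownian motion in the joint filtration. Hence $F(W^\Pi)$ is almost surely well defined and has the same law as $F$.

\begin{definition}
  The \textup{noise dimension} $\ndim(Y)$ of $Y \in \cS^p$ is the least $m \in \N_0$ for which some $\Pi \in \cP_m$ satisfies $Y(W^\Pi) = Y(W)$ almost surely. The \textup{$m$-defect} of $Y$ is
  \begin{equation*}
    \fd_m(Y) := \inf_{\Pi \in \cP_m} \|Y(W^\Pi) - Y(W)\|_{\cS^p}.
  \end{equation*}
\end{definition}

The choice $\Pi = I$ shows that $\ndim(Y) \leq d$. This value occurs for every $k$.

\begin{example}\label{ex: full dimension}
  Let $a_1,\ldots,a_d \colon [0,T] \to \R^k$ be non-zero continuous functions with disjoint supports in $(T/2,T)$, and set $Y_t := x + \sum_{l=1}^d a_l(t) W^l_{T/2}$. The path of $Y$ determines $W_{T/2}$, and for $\Pi \in \cP_m$ we have
  \begin{equation*}
    \E\big[|W^\Pi_{T/2} - W_{T/2}|^2\big] = 2\, \E\Big[ \int_0^{T/2} \tr(I - \Pi_t) \dd t \Big] \geq (d-m)T.
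  \end{equation*}
  Therefore $\ndim(Y) = d$.
\end{example}

Now let $\beta$ and $\varsigma$ be progressively measurable functionals on $[0,T] \times C([0,T];\R^k)$, with values in $\R^k$ and $\R^{k \times d}$, and consider the path-dependent equation
\begin{equation}\label{eq: path-dependent sde}
  Y_t = x + \int_0^t \beta(u,Y) \dd u + \int_0^t \varsigma(u,Y) \dd W_u, \qquad t \in [0,T].
\end{equation}

\begin{lemma}\label{lem: ndim of SDE}
  If $Y \in \cS^p$ solves~\eqref{eq: path-dependent sde} and pathwise uniqueness holds for the initial value~$x$, then $\ndim(Y) \leq k$.
\end{lemma}

\begin{proof}
  Let $\Pi_t$ be the orthogonal projection onto $(\ker \varsigma(t,Y))^\perp$. After a modification on a $\mathrm{d}t \otimes \P$-null set, $\Pi \in \cP_k$. Since $\varsigma(t,Y) \Pi_t = \varsigma(t,Y)$ almost everywhere, the integrals of $\varsigma(\cdot,Y)$ against $W$ and $W^\Pi$ coincide. Thus $Y(W)$ solves~\eqref{eq: path-dependent sde} with driving Brownian motion $W^\Pi$. So does $Y(W^\Pi)$, because $(Y(W^\Pi),W^\Pi)$ has the law of $(Y,W)$. Both processes are adapted to the joint filtration, so they are equal.
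\end{proof}

\subsection{Processes with vanishing defect}

A minimizing sequence for $\fd_m(Y)$ may oscillate, and its weak limits need not be projections. Nevertheless, an infimum equal to zero is attained. The proof iterates the martingale representation, in the spirit of~\cite{VK76}.

\begin{proposition}\label{prop: closedness}
  Let $Y \in \cS^p$ and $m \in \N_0$. Then $\fd_m(Y) = 0$ if and only if $\ndim(Y) \leq m$.
\end{proposition}

\begin{proof}
  Only one implication needs a proof, so suppose that $\fd_m(Y) = 0$.

  \emph{Step 1.} For $\Pi \in \cP_m$, the map $U_\Pi F := F(W^\Pi)$ is a linear isometry from $L^2(\Omega)$ to $L^2(\Omega \times \Omega)$. We apply it to processes as well. Every $F \in L^2(\Omega)$ can be written as $F = \E[F] + \int_0^T H_t^\top \dd W_t$ with a unique square-integrable predictable $H$, which we call the integrand of $F$. Then $U_\Pi F = \E[F] + \int_0^T (U_\Pi H_t)^\top \dd W^\Pi_t$, as one sees first for simple $H$ and then by density. By It\^o's isometry,
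  \begin{equation}\label{eq: resampling identity}
  \begin{split}
    \|U_\Pi F - F\|_2^2
    &= \E\Big[ \int_0^T \big( |\Pi_t U_\Pi H_t - H_t|^2 + |(I - \Pi_t) U_\Pi H_t|^2 \big) \dd t \Big] \\
    &= \E\Big[ \int_0^T \big( |U_\Pi H_t - \Pi_t H_t|^2 + |(I - \Pi_t) H_t|^2 \big) \dd t \Big],
  \end{split}
  \end{equation}
  since both expressions under the integral equal $|U_\Pi H_t|^2 + |H_t|^2 - 2 H_t^\top \Pi_t U_\Pi H_t$.

  \emph{Step 2.} Choose $\Pi^n \in \cP_m$ with $\|Y(W^{\Pi^n}) - Y(W)\|_{\cS^p} \to 0$, and set
  \begin{equation*}
    \cH := \{ F \in L^2(\Omega) \,:\, \|U_{\Pi^n} F - F\|_2 \to 0 \}.
  \end{equation*}
  This is a closed linear subspace, and it contains $\arctan(Y^l_t)$ for every time $t$ and component $l$. If $F \in \cH$ has the integrand $H$, then~\eqref{eq: resampling identity} gives
  \begin{equation}\label{eq: two limits}
    (I - \Pi^n) H \to 0 \qquad \text{and} \qquad U_{\Pi^n} H - H \to 0
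  \end{equation}
  in $L^2(\mathrm{d}t \otimes \P \otimes \P)$. By the second limit, $\int_s^t H^l_u \dd u \in \cH$ for all $s<t$ and $l \leq d$. As $\cH$ is closed, Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions yields
  \begin{equation}\label{eq: integrand in H}
    H^l_t \in \cH \qquad \text{for almost every } t \text{ and all } l \leq d.
  \end{equation}

  \emph{Step 3.} Take a dense sequence in $\cH$, with integrands $H^{(1)}, H^{(2)},\ldots$, and let $\Pi_t(\omega)$ be the orthogonal projection onto the span of the vectors $H^{(j)}_t(\omega)$, $j \in \N$. The process $\Pi$ is predictable. By~\eqref{eq: two limits} and a diagonal argument, along a subsequence we have $(I - \Pi^n_t(\omega)) H^{(j)}_t(\omega) \to 0$ for all $j$ and almost every $(t,\omega)$. At such a point, any accumulation point of this subsequence of $\Pi^n_t(\omega)$ belongs to $\fP_m$ and fixes every $H^{(j)}_t(\omega)$. Hence $\Pi$ has rank at most $m$ almost everywhere, and setting it to zero elsewhere gives $\Pi \in \cP_m$. By density, $\Pi H = H$ almost everywhere for the integrand $H$ of any $F \in \cH$. Thus~\eqref{eq: resampling identity} becomes
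  \begin{equation}\label{eq: recursion}
    \|U_\Pi F - F\|_2^2 = \sum_{l=1}^d \int_0^T \|U_\Pi H^l_t - H^l_t\|_2^2 \dd t, \qquad F \in \cH.
  \end{equation}

  \emph{Step 4.} Let $R_r$ be the orthogonal projection of $L^2(\Omega)$ onto the sum of the Wiener chaoses of order at least $r$. Writing the chaos expansion in terms of iterated integrals shows that $\sum_{l} \int_0^T \|R_r H^l_t\|_2^2 \dd t = \|R_{r+1} F\|_2^2$. We claim that
  \begin{equation*}
    \|U_\Pi F - F\|_2^2 \leq 4 \|R_r F\|_2^2, \qquad F \in \cH, \; r \in \N_0.
  \end{equation*}
  This is clear for $r=0$. If it holds for $r$, then by~\eqref{eq: integrand in H} it applies under the integral in~\eqref{eq: recursion}, which gives the claim for $r+1$. Letting $r \to \infty$, we obtain $U_\Pi F = F$ for all $F \in \cH$. Taking $F = \arctan(Y^l_t)$ with rational $t$ and using the continuity of the paths, we conclude that $Y(W^\Pi) = Y(W)$.
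\end{proof}

\section{Universal approximation of adapted processes}\label{sec: UAP}

In this section, we determine the closure of the neural SDEs in $\cS^p_K$ for $k \geq 2$. For $Y \in \cS^p_K$, the best approximation error is
\begin{equation*}
  \mathcal{E}(Y) := \inf_{b \in \cN_1,\, \sigma \in \cN_2} \; \sup_{x \in K} \|X^{b,\sigma,x} - Y^x\|_{\cS^p}.
\end{equation*}

\begin{theorem}\label{thm: main}
  Suppose Assumption~\ref{ass: networks}, and let $k \geq 2$, $d \geq 1$, $p \in [1,\infty)$ and $Y \in \cS^p_K$.
  \begin{enumerate}
    \item[(i)] We have
    \begin{equation}\label{eq: main}
      \frac12 \sup_{x \in K} \fd_k(Y^x) \leq \mathcal{E}(Y) \leq \sup_{x \in K} \fd_k(Y^x).
    \end{equation}
    In particular, $Y$ is a limit of neural SDEs if and only if $\ndim(Y^x) \leq k$ for all $x \in K$.
    \item[(ii)] Let $d \leq k$, and let $\Sigma \in \R^{k \times d}$ have rank $d$. For every $\epsilon > 0$ there is $\delta_0 > 0$ such that, for each $\delta \in (0,\delta_0]$, some $b \in \cN_1$ satisfies
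    \begin{equation*}
      \sup_{x \in K} \E\Big[ \sup_{t \in [0,T]} |X^{b,\delta\Sigma,x}_t - Y^x_t|^p \Big] \leq \epsilon.
    \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{remark}
  The hypothesis $Y \in \cS^p_K$ cannot be weakened, since every limit of neural SDEs belongs to this space. For a single initial value $x$, it says only that $Y$ is continuous and adapted, starts at $x$, and has a $p$-integrable supremum. Thus~(ii) covers, for instance, running maxima of Brownian motion and Riemann--Liouville fractional Brownian motions.
\end{remark}

The proof is given in Subsection~\ref{subsec: proof}, after two preparatory lemmas.

\subsection{Approximation by finite schemes}

For $n \geq 2$, put $N := 2^n$ and $t_i := iT/N$ for $i \in \mathbb{Z}$. We write $\Delta_i W := W_{t_i} - W_{t_{i-1}}$ and $I_i := [t_{i-2},t_{i+2}] \cap [0,T]$.

\begin{definition}
  A \textup{finite scheme} of order $n$ started at $x$ consists of
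  \begin{itemize}
    \item disjoint finite sets of labels $\Lambda_1,\ldots,\Lambda_{N-1}$, where $\Lambda_1 = \{\ell_1\}$,
    \item a point $y(\ell) \in \R^k$ and a matrix $Q(\ell) \in \R^{k \times d}$ for each label $\ell$, where $y(\ell_1) = x$,
    \item a Borel map $f(\ell,\cdot) \colon \R^k \to \Lambda_{i+1}$ for each $\ell \in \Lambda_i$, $i \leq N-2$.
  \end{itemize}
  Its random labels, and its error relative to a continuous process $Y$, are
  \begin{equation*}
    L_1 := \ell_1, \qquad L_{i+1} := f\big(L_i, Q(L_i) \Delta_{i+1} W\big), \qquad e(Y) := \max_{1 \leq i < N} \sup_{t \in I_i} |Y_t - y(L_i)|.
  \end{equation*}
\end{definition}

A scheme observes only $k$ linear functionals of each increment. Note also that $L_i$ is a function of $\Delta_2 W,\ldots,\Delta_i W$, so that the noise on $[0,t_1]$ is not used.

\begin{lemma}\label{lem: scheme}
  Let $Y \in \cS^p$ with $Y_0 = x$, and let $\epsilon > 0$. For all sufficiently large $n$, there is a finite scheme of order $n$ started at $x$ with $\|e(Y)\|_p \leq \fd_k(Y) + \epsilon$. If $\Sigma \in \R^{k \times d}$ has rank $d$, one may take $Q(\ell) = \Sigma$ for all $\ell$.
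\end{lemma}

\begin{proof}
  Fix $\Pi \in \cP_k$ with $\|Y(W^\Pi) - Y(W)\|_{\cS^p} < \fd_k(Y) + \epsilon$.

  \emph{Step 1.} We discretize $\Pi$ and $Y$. We claim that for each $n$ there are a Borel map $q$ from $\R^d$ to a finite set $A$, and maps $\pi_i \colon A^i \to \fP_k$ and $g_i \colon A^i \to \R^k$ with $g_1 \equiv x$, such that, writing $\xi_i := (q(\Delta_1 W),\ldots,q(\Delta_i W))$,
  \begin{equation}\label{eq: discretization}
    \Pi^n := \sum_{i=1}^{N-1} \pi_i(\xi_i) \1_{(t_i,t_{i+1}]} \to \Pi \;\text{ in } L^2(\mathrm{d}t \otimes \P), \qquad
    \Big\| \max_{1 \leq i < N} \sup_{t \in I_i} |Y_t - g_i(\xi_i)| \Big\|_p \to 0
  \end{equation}
  as $n \to \infty$.

  Let $\cG^n_i$ be generated by $\Delta_1 W,\ldots,\Delta_i W$. The processes $\sum_{i=0}^{N-1} G_i \1_{(t_i,t_{i+1}]}$ with $G_i \in L^2(\cG^n_i)$ form spaces that increase with $n$. By martingale convergence, their union is dense in the square-integrable predictable processes. This gives matrix-valued approximations of $\Pi$, whose first term may be omitted since $\Pi$ is bounded and $t_1 \to 0$. Next, $Y^n := \E[Y \,|\, \cG^n_N]$ converges to $Y$ in $L^p(\Omega;C([0,T];\R^k))$, by martingale convergence in this Banach space. By the independence of increments, $Y^n_{t_i}$ is $\cG^n_i$-measurable. The modulus of continuity of $Y$ tends to zero in $L^p$, so the second limit in~\eqref{eq: discretization} holds with $Y^n_{t_i}$ in place of $g_i(\xi_i)$, and it persists if $Y^n_{t_1}$ is replaced by~$x$.

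  For fixed $n$, only finitely many random variables $G_i$ and $Y^n_{t_i}$ are involved. Along a refining sequence of finite partitions generating the Borel sets of $\R^d$, they are approximated arbitrarily well by functions of $\xi_i$, in $L^2$ and $L^p$ respectively. Finally, replacing each matrix by a nearest point of $\fP_k$ at most doubles its distance from $\Pi_t$. This proves the claim.

  \emph{Step 2.} Set
  \begin{equation*}
    V := W^{\Pi^n}, \qquad V' := \int_0^\cdot (I - \Pi^n_u) \dd W_u + \int_0^\cdot \Pi^n_u \dd W'_u .
  \end{equation*}
  By L\'evy's characterization, $V$ and $V'$ are independent Brownian motions. By~\eqref{eq: discretization}, $|V - W^\Pi|_\infty \to 0$ in probability as $n \to \infty$. Both $V$ and $W^\Pi$ have law $\P$, and bounded continuous maps are dense in $L^p(\Omega;C([0,T];\R^k))$. It follows that $\|Y(V) - Y(W^\Pi)\|_{\cS^p} \to 0$. Hence, for all large $n$,
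  \begin{equation}\label{eq: before freezing}
    \Big\| \max_{1 \leq i < N} \sup_{t \in I_i} |Y_t(V) - g_i(\xi_i)| \Big\|_p \leq \fd_k(Y) + \epsilon .
  \end{equation}

  \emph{Step 3.} We now regard $V$ as the driving noise and freeze $V'$. By construction,
  \begin{equation*}
    \Delta_1 W = \Delta_1 V', \qquad \Delta_{i+1} W = \pi_i(\xi_i) \Delta_{i+1} V + (I - \pi_i(\xi_i)) \Delta_{i+1} V'.
  \end{equation*}
  This recursion expresses each $\xi_i$ as a Borel function $\Xi_i(V,V')$. By independence and Fubini's theorem, there is a deterministic path $v'$ such that~\eqref{eq: before freezing} holds with $\Xi_i(V,v')$ in place of~$\xi_i$.

  Let $\Lambda_i$ consist of the elements of $A^i$ with first entry $q(\Delta_1 v')$. For $\ell \in \Lambda_i$, put $y(\ell) := g_i(\ell)$ and factorize $\pi_i(\ell) = S(\ell) Q(\ell)$ with $S(\ell) \in \R^{d \times k}$ and $Q(\ell) \in \R^{k \times d}$. This is possible since $\pi_i(\ell)$ has rank at most $k$. If $\Sigma$ has rank $d$, it has a left inverse and we can take $Q(\ell) = \Sigma$. Define
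  \begin{equation*}
    f(\ell,o) := \Big(\ell,\, q\big( S(\ell) o + (I - \pi_i(\ell)) \Delta_{i+1} v' \big)\Big), \qquad o \in \R^k.
  \end{equation*}
  The labels of this scheme are $L_i = \Xi_i(W,v')$. As $V$ and $W$ have the same law, the required bound follows.
\end{proof}

\subsection{Moving cubes by a flow}

The next lemma will be used to carry out the transitions of a scheme. Fix a Lipschitz function $\chi \colon [0,\infty) \to [0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. All cubes are closed.

\begin{lemma}\label{lem: transport}
  Let $B \subset \R^k$ be an open ball, let $D_a \subset B$ be finitely many disjoint cubes with centers $c_a$, and let $z_a \in B$ be points, not necessarily distinct, such that
  \begin{equation}\label{eq: no collision}
    (1-u)(c_a - c_{a'}) + u (z_a - z_{a'}) \neq 0, \qquad a \neq a', \; u \in [0,1).
  \end{equation}
  For every $\eta > 0$ there is a bounded continuous vector field $v \colon [0,1] \times \R^k \to \R^k$, Lipschitz continuous in $x$ uniformly in $u$ and vanishing if $x \notin B$ or $u \in \{0,1\}$, whose flow $\phi$ satisfies
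  \begin{equation*}
    \dist\big(\phi_u(x), \conv(D_a \cup \{z_a\})\big) \leq \eta, \qquad |\phi_1(x) - z_a| \leq \eta, \qquad x \in D_a, \; u \in [0,1].
  \end{equation*}
\end{lemma}

\begin{proof}
  Choose $\theta \in (0,1)$ with $(1-\theta)|z_a - c_a| \leq \eta/2$ for all $a$, and put $\gamma_a(u) := c_a + \theta(2u-1)(z_a - c_a)$ for $u \in [\frac12,1]$. By~\eqref{eq: no collision} and compactness, there is $r \in (0,\eta/2]$ such that, for each $u$, the balls $\bar B(\gamma_a(u),3r)$ are disjoint and contained in $B$. Take Lipschitz functions $\chi_a$ with disjoint supports in $B$ and $\chi_a = 1$ on $D_a$, and take $\lambda>0$ with $e^{-\lambda/2} \diam(D_a) \leq r$ for all $a$. Define
  \begin{equation*}
    \tilde v(u,x) :=
    \begin{cases}
      -\lambda \sum_a \chi_a(x)(x - c_a), & u < \frac12, \\
      \sum_a \chi\big(|x - \gamma_a(u)|/r\big)\, \gamma_a'(u), & u \geq \frac12 .
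    \end{cases}
  \end{equation*}
  The trajectory from $x \in D_a$ equals $c_a + e^{-\lambda u}(x - c_a)$ for $u \leq \frac12$ and $\gamma_a(u) + e^{-\lambda/2}(x - c_a)$ for $u \geq \frac12$, so it satisfies both estimates. With $\tau(u) := u - \sin(4\pi u)/(4\pi)$, the field $v(u,x) := \tau'(u) \tilde v(\tau(u),x)$ has the same trajectories up to a change of time. It has the remaining properties because $\tau$ fixes $0$, $\frac12$ and $1$, and $\tau'$ vanishes at these points.
\end{proof}

\subsection{Proof of the main theorem}\label{subsec: proof}

Each label $\ell$ of a scheme will be represented by its own point $z(\ell)$ near $y(\ell)$. During one time step, the solution stays close to $z(\ell)$ and accumulates a small multiple of the observation $Q(\ell)\Delta W$. A short and strong drift then moves it to the point representing the next label.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
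  \emph{Step 1: The lower bound.} Let $X = X^{b,\sigma,x}$ solve a neural SDE. By Lemma~\ref{lem: ndim of SDE}, $X(W^\Pi) = X(W)$ for some $\Pi \in \cP_k$. Therefore
  \begin{equation*}
    \fd_k(Y^x) \leq \|Y^x(W^\Pi) - X(W^\Pi)\|_{\cS^p} + \|X(W) - Y^x(W)\|_{\cS^p} = 2 \|X - Y^x\|_{\cS^p},
  \end{equation*}
  which gives the first inequality in~\eqref{eq: main}. The last assertion of~(i) follows from~\eqref{eq: main} and Proposition~\ref{prop: closedness}.

  We prove the upper bound in~\eqref{eq: main} together with~(ii). Put $\fd := \sup_{x \in K} \fd_k(Y^x)$, which is finite, and which is zero in case~(ii). In case~(i), let $\Sigma \in \R^{k \times d}$ be any non-zero matrix. Fix $\epsilon \in (0,1)$. We shall find $\delta_0>0$ and, for each $\delta \in (0,\delta_0]$, admissible coefficients $b,\sigma$ such that
  \begin{equation}\label{eq: goal}
    \sup_{x \in K} \|X^{b,\sigma,x} - Y^x\|_{\cS^p} \leq \fd + 10 \epsilon,
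  \end{equation}
  where $\sigma \equiv \delta \Sigma$ in case~(ii). By Lemma~\ref{lem: Lipschitz}, this suffices.

  \emph{Step 2: Schemes for finitely many initial values.} Choose an orthonormal basis of $\R^k$ in which some vector in the range of $\Sigma$ has no vanishing coordinate. In this basis, every coordinate of $\Sigma W_t$, $t>0$, is a non-degenerate Gaussian variable. All cubes below have edges parallel to this basis.

  Choose $r \in (0,\epsilon]$ such that $\|Y^x - Y^{x'}\|_{\cS^p} \leq \epsilon$ whenever $x,x' \in K$ and $|x - x'| \leq 3r$. Tile $\R^k$ by a lattice of cubes of diameter $r$, and let $C_j$, $j \in J$, be the finitely many cubes at distance at most $r$ from $K$. Pick $x_j \in K$ with $C_j \subset \bar B(x_j,2r)$, and put $J(x) := \{j \in J : |x - x_j| \leq 3r\}$.

  Let $\cG$ be generated by $W_t - W_{t_1}$, $t \in [t_1,T]$, and set $\widehat Y^x := \E[Y^x \,|\, \cG]$. As $n \to \infty$, these $\sigma$-algebras increase and generate $\cF$ up to null sets. Thus $\|\widehat Y^x - Y^x\|_{\cS^p} \to 0$. The convergence is uniform in $x \in K$, because conditional expectations are contractions and $\{Y^x : x \in K\}$ is compact. Using Lemma~\ref{lem: scheme}, we fix $n$ and, for each $j \in J$, a scheme of order $n$ started at $x_j$, with labels $L^j_i$ and error $e_j$, such that
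  \begin{equation*}
    \sup_{x \in K} \|\widehat Y^x - Y^x\|_{\cS^p} \leq \epsilon \qquad \text{and} \qquad \|e_j(Y^{x_j})\|_p \leq \fd + \epsilon .
  \end{equation*}
  In case~(ii) we take $Q \equiv \Sigma$. From now on, $\Lambda_i$ is the disjoint union of the $i$-th label sets of these schemes.

  The labels are $\cG$-measurable, so Jensen's inequality gives $\|e_j(\widehat Y^x)\|_p \leq \|e_j(Y^x)\|_p \leq \fd + 2\epsilon$ for $j \in J(x)$. Moreover, $e_j(\widehat Y^x)$ is independent of $\cF_{t_1}$, and $e_j(Y^x) \leq e_j(\widehat Y^x) + |Y^x - \widehat Y^x|_\infty$. Consequently, for all $x \in K$ and all disjoint events $A_j \in \cF_{t_1}$,
  \begin{equation}\label{eq: random scheme}
    \Big\| \sum_{j \in J(x)} \1_{A_j}\, e_j(Y^x) \Big\|_p \leq \fd + 3\epsilon .
  \end{equation}

  Let $B$ be an open ball, with center $0$ and radius $R$, that contains all points at distance at most $2$ from $K$ or from one of the points $y(\ell)$. By compactness, the variables $|Y^x|_\infty^p$, $x \in K$, are uniformly integrable. Hence there is $\alpha \in (0,\frac14)$ such that
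  \begin{equation}\label{eq: uniform integrability}
    \big\| \1_A (R + |Y^x|_\infty) \big\|_p \leq \epsilon \qquad \text{whenever } x \in K \text{ and } \P(A) \leq 4\alpha .
  \end{equation}

  \emph{Step 3: Cubes of observations.} For $\ell \in \Lambda_i$, $i \leq N-2$, let $\mu_\ell$ be the law of $Q(\ell)\Delta_{i+1} W$. There are finitely many disjoint cubes $E_{\ell,a}$, with centers $c_{\ell,a}$ and attached labels $m(\ell,a) \in \Lambda_{i+1}$, and there is $\kappa > 0$, such that
  \begin{equation*}
    G_\ell := \bigcup_a \big\{ o \in \R^k \,:\, \bar B(o,\kappa) \subset E_{\ell,a}, \; f(\ell,o) = m(\ell,a) \big\}
    \qquad \text{satisfies} \qquad \mu_\ell(G_\ell) \geq 1 - \frac{\alpha}{N|J|}.
  \end{equation*}
  Indeed, by inner regularity, the finitely many level sets of $f(\ell,\cdot)$ contain compact subsets of total mass arbitrarily close to one. Take a lattice of cubes so fine that no cube meets two of these compact sets, and translate it so that all faces are $\mu_\ell$-null. Keep the cubes that meet one of the compact sets, and give them the corresponding labels. Shrinking these cubes slightly and taking $\kappa$ small loses arbitrarily little mass. We use the same $\kappa$ for all $\ell$. Since $L^j_i$ is independent of $\Delta_{i+1} W$, the event
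  \begin{equation*}
    \Omega_1 := \big\{ Q(L^j_i) \Delta_{i+1} W \in G_{L^j_i} \text{ for all } j \in J, \; 1 \leq i \leq N-2 \big\}
  \end{equation*}
  has probability at least $1 - \alpha$.

  \emph{Step 4: Points representing the labels.} We choose points $z(\ell) \in \bar B(y(\ell),\epsilon)$, $\ell \in \Lambda_i$, successively for $i = 1,\ldots,N-1$. Let $\Gamma_1$ be the set of differences of the centers of distinct cubes $C_j$. For $i \geq 2$, let $\Gamma_i$ consist of the vectors $z(\ell) - z(\ell')$ and $c_{\ell,a} - c_{\ell,a'}$, where $\ell, \ell' \in \Lambda_{i-1}$, $\ell' \neq \ell$ and $a' \neq a$. We require that
  \begin{equation}\label{eq: general position}
    z(m) - z(m') \notin \{0\} \cup \bigcup_{w \in \Gamma_i} \R w \qquad \text{for all distinct } m,m' \in \Lambda_i .
  \end{equation}
  Because $k \geq 2$, this excludes only a Lebesgue null set of choices. Now fix $s \in (0,\epsilon]$ such that, for each $i$, the balls $\bar B(z(\ell),3s)$, $\ell \in \Lambda_i$, are disjoint.

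  \emph{Step 5: The size of the noise.} For $\delta>0$ and $2 \leq i \leq N-1$, we call
  \begin{equation*}
    D_{\ell,a} := z(\ell) + \delta E_{\ell,a}, \qquad \ell \in \Lambda_{i-1},
  \end{equation*}
  the \emph{cubes of level $i$}, and assign to $D_{\ell,a}$ the \emph{destination} $z(m(\ell,a))$. Let $\bar q$ be the maximum of $|\Sigma|$ and all $|Q(\ell)|$. Let $\cM_\delta$ be the set of It\^o integrals $\int_0^\cdot H_u \dd W_u$ with predictable $\R^{k \times d}$-valued $H$ and $|H| \leq \delta \bar q$. There is $\delta_0 > 0$ such that, for all $\delta \in (0,\delta_0]$:
  \begin{enumerate}
    \item[(a)] $D_{\ell,a} \subset \bar B(z(\ell),s)$, so that the cubes of each level are disjoint and lie in $B$;
    \item[(b)] the cubes of each level $i \geq 2$ and their destinations satisfy~\eqref{eq: no collision};
    \item[(c)] every $M \in \cM_\delta$ satisfies $\|M\|_{\cS^p} \leq \epsilon$ and $\P(|M|_\infty > \min(r,s/2)) \leq \alpha$.
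  \end{enumerate}
  Property~(a) is clear, and~(c) follows from the Burkholder--Davis--Gundy inequality. For~(b), let $w \neq 0$ be the difference of the centers of distinct cubes $D_{\ell,a}$ and $D_{\ell',a'}$ of level $i$, with destinations $z(m)$ and $z(m')$. If $m = m'$, then~\eqref{eq: no collision} is immediate. Otherwise it suffices that $w$ and $z(m) - z(m')$ be linearly independent. For $\ell = \ell'$, this follows from~\eqref{eq: general position}, since $w = \delta(c_{\ell,a} - c_{\ell,a'})$. For $\ell \neq \ell'$, it follows from~\eqref{eq: general position} for small $\delta$, since $w \to z(\ell) - z(\ell')$ as $\delta \to 0$.

  Fix $\delta \in (0,\delta_0]$. The \emph{cubes of level $1$} are obtained by shrinking each $C_j$ about its center to a cube $D_j$, with destination $z(L^j_1)$. They are disjoint, lie in $B$, and satisfy~\eqref{eq: no collision} by~\eqref{eq: general position}. The set $\bigcup_j (C_j \setminus D_j)$ lies in a fixed finite number of coordinate slabs, whose width we can make arbitrarily small. By the choice of the basis, we may therefore arrange that
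  \begin{equation}\label{eq: initial cube}
    \sup_{x \in K} \P\Big( x + \delta \Sigma W_{t_1} \in \bigcup_{j \in J} (C_j \setminus D_j) \Big) \leq \alpha .
  \end{equation}

  \emph{Step 6: The coefficients.} Put $\eta := \frac13 \min(s,\delta\kappa)$. For $1 \leq i \leq N-1$, let $v_i$ be the vector field given by Lemma~\ref{lem: transport} for the cubes of level $i$ and their destinations. Let $\lambda$ be a common Lipschitz constant of the $v_i$ in $x$. By Doob's inequality, there is $h \in (0,T/N)$ such that, for every $M \in \cM_\delta$, with probability at least $1-\alpha$,
  \begin{equation}\label{eq: short intervals}
    \sup_{t \in [t_i,t_i+h]} |M_t - M_{t_i}| \leq e^{-\lambda} \eta \quad \text{and} \quad \delta \bar q\, |W_{t_i+h} - W_{t_i}| \leq \eta, \qquad 1 \leq i \leq N-1.
  \end{equation}
  Define
  \begin{equation*}
    b(t,x) := \frac1h\, v_i\Big(\frac{t - t_i}{h}, x\Big), \qquad t \in [t_i,t_i+h], \; 1 \leq i \leq N-1,
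  \end{equation*}
  and $b(t,x) := 0$ at all other times. Put $\sigma_0 := \delta\Sigma$. For $1 \leq i \leq N-1$, put $\sigma_i := \delta \Sigma$ in case~(ii), and
  \begin{equation*}
    \sigma_i(x) := \delta \sum_{\ell \in \Lambda_i} \chi\big(|x - z(\ell)|/s\big)\, Q(\ell)
  \end{equation*}
  in case~(i). In both cases, $\sigma_i = \delta Q(\ell)$ on $\bar B(z(\ell),2s)$ for $\ell \in \Lambda_i$. Let $\sigma(t,\cdot)$ equal $\sigma_0$ on $[0,t_1]$ and $\sigma_i$ on $[t_i+h,t_{i+1}]$, and interpolate linearly in time on each $[t_i,t_i+h]$. Then $b$ and $\sigma$ are admissible, $|\sigma| \leq \delta \bar q$, and $b$ vanishes outside $[0,T] \times B$.

  \emph{Step 7: The solution follows a scheme.} Fix $x \in K$, and write $X := X^{b,\sigma,x}$ and $M := \int_0^\cdot \sigma(u,X_u) \dd W_u \in \cM_\delta$. Let $\Omega_0$ be the part of $\Omega_1$ on which $|M|_\infty \leq \min(r,s/2)$, the event in~\eqref{eq: initial cube} does not occur, and~\eqref{eq: short intervals} holds. Then $\P(\Omega_0) \geq 1 - 4\alpha$. On $\Omega_0$, the point $X_{t_1} = x + \delta\Sigma W_{t_1}$ is within $r$ of $x$. It therefore lies in some $C_j$, hence in $D_j$, and $j \in J(x)$. Thus the disjoint events $A_j := \{X_{t_1} \in D_j\} \in \cF_{t_1}$, $j \in J(x)$, cover $\Omega_0$.

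  Fix $j \in J(x)$, write $L_i := L^j_i$, and argue almost surely on $\Omega_0 \cap A_j$. We show by induction that $X_{t_i}$ lies in a cube of level $i$ with destination $z(L_i)$, for $1 \leq i \leq N-1$. This is true for $i = 1$. Suppose that it holds for $i$, with the cube $D$. For $u \in [0,1]$ we have
  \begin{equation*}
    X_{t_i + hu} = X_{t_i} + \int_0^u v_i(w, X_{t_i + hw}) \dd w + M_{t_i + hu} - M_{t_i}.
  \end{equation*}
  By Gr\"onwall's inequality and~\eqref{eq: short intervals}, this path stays within $\eta$ of the trajectory of $v_i$ from $X_{t_i}$. Lemma~\ref{lem: transport} gives
  \begin{equation}\label{eq: moving}
    \dist\big(X_t, \conv(D \cup \{z(L_i)\})\big) \leq 2\eta \quad \text{for } t \in [t_i,t_i+h], \qquad |X_{t_i+h} - z(L_i)| \leq 2\eta .
  \end{equation}
  On $[t_i+h,t_{i+1}]$ the drift vanishes, so that
  \begin{equation}\label{eq: resting}
    |X_t - z(L_i)| \leq 2\eta + 2|M|_\infty \leq 2s, \qquad t \in [t_i+h,t_{i+1}].
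  \end{equation}
  Hence $\sigma(t,X_t) = \delta Q(L_i)$ throughout this interval. Since $L_i$ is $\cF_{t_i}$-measurable, the local property of the It\^o integral yields $X_{t_{i+1}} = X_{t_i+h} + \delta Q(L_i)(W_{t_{i+1}} - W_{t_i+h})$. Together with~\eqref{eq: short intervals} and~\eqref{eq: moving}, this shows that
  \begin{equation*}
    \big| X_{t_{i+1}} - z(L_i) - \delta o \big| \leq 3\eta \leq \delta\kappa, \qquad \text{where } o := Q(L_i) \Delta_{i+1} W.
  \end{equation*}
  If $i \leq N-2$, then $o \in G_{L_i}$. So there is $a$ with $\bar B(o,\kappa) \subset E_{L_i,a}$ and $m(L_i,a) = f(L_i,o) = L_{i+1}$. It follows that $X_{t_{i+1}} \in D_{L_i,a}$, a cube with destination $z(L_{i+1})$. This completes the induction, and~\eqref{eq: moving} and~\eqref{eq: resting} hold for all $1 \leq i \leq N-1$.

  \emph{Step 8: The error.} We remain on $\Omega_0 \cap A_j$ and put $L_0 := L_1$. The cube $D$ in~\eqref{eq: moving} lies in $\bar B(y(L_{i-1}),2\epsilon)$, by~(a) for $i \geq 2$ and by the choice of $x_j = y(L_1)$ for $i=1$. By~\eqref{eq: moving} and~\eqref{eq: resting}, for $t \in [t_i,t_{i+1}]$ the point $X_t$ is within $3\epsilon$ of the segment from $y(L_{i-1})$ to $y(L_i)$. By the definition of $e_j$, both endpoints, and hence the whole segment, are within $e_j(Y^x)$ of $Y^x_t$. For $t \in [0,t_1]$, we have $|X_t - x_j| \leq 4r \leq 4\epsilon$ and $|Y^x_t - x_j| \leq e_j(Y^x)$. Altogether,
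  \begin{equation*}
    |X - Y^x|_\infty \leq e_j(Y^x) + 4\epsilon \qquad \text{on } \Omega_0 \cap A_j,
  \end{equation*}
  and~\eqref{eq: random scheme} gives $\big\| \1_{\Omega_0} |X - Y^x|_\infty \big\|_p \leq \fd + 7\epsilon$.

  It remains to treat the complement of $\Omega_0$. If $|X_t| > R$, let $u$ be the last time before $t$ with $|X_u| \leq R$. The drift vanishes on $(u,t]$, so $X_t = X_u + M_t - M_u$. Thus $|X|_\infty \leq R + 2|M|_\infty$ almost surely. By~\eqref{eq: uniform integrability} and~(c), $\big\| \1_{\Omega \setminus \Omega_0} |X - Y^x|_\infty \big\|_p \leq 3\epsilon$. This proves~\eqref{eq: goal}.
\end{proof}

\subsection{Approximation of SDEs with irregular coefficients}

Theorem~\ref{thm: main}, Lemma~\ref{lem: ndim of SDE} and the bound $\ndim \leq d$ immediately give the following result.

\begin{corollary}\label{cor: SDEs}
  Suppose Assumption~\ref{ass: networks} and $k \geq 2$. Let $Y \in \cS^p_K$ be a family of solutions to~\eqref{eq: path-dependent sde}, with arbitrary progressively measurable coefficients. If $d \leq k$, or if pathwise uniqueness holds for every initial value in $K$, then $Y$ is a limit of neural SDEs in $\cS^p_K$.
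\end{corollary}

\begin{remark}
  For $k \geq 2$, Corollary~\ref{cor: SDEs} contains~\cite[Lemma~3.3]{KPT25}. Indeed, for continuous Markovian coefficients of linear growth, pathwise uniqueness implies that the solutions are strong, see~\cite{YW71}, and continuous in $\cS^2$ with respect to the initial value, see~\cite{KN88}.
\end{remark}

\begin{remark}
  Theorem~\ref{thm: main} also bounds the number of hidden states. Appending zeros to a process does not change its noise dimension. Hence an $\R^m$-valued target of noise dimension at most $\nu$ is approximated by the first $m$ coordinates of neural SDEs of dimension $\max(m,\nu,2)$, at every accuracy. For a scalar equation~\eqref{eq: path-dependent sde} with pathwise uniqueness, one hidden coordinate is enough, whatever the value of $d$.
\end{remark}

\subsection{Sharpness of the conditions on the dimension}

In dimension one, solutions cannot cross. As a result, Theorem~\ref{thm: main} fails for $k=1$, even for a solution to an SDE with continuous coefficients.

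\begin{proposition}\label{prop: dimension one}
  Let $k=1$ and $d \geq 1$. There is a bounded solution $Y \in \cS^p$, with $Y_0 = 0$ and $\ndim(Y) \leq 1$, to an SDE with continuous Markovian coefficients of linear growth, such that
  \begin{equation*}
    \P\Big( |X^{b,\sigma,x} - (x + Y)|_\infty \geq \frac12 \Big) \geq \frac14
  \end{equation*}
  for all admissible $b,\sigma$ and all $x \in \R$.
\end{proposition}

\begin{proof}
  Let $g(t) := \sin^2(3\pi t/T)$ and $A := \{W^1_{T/3} > 0\}$, and set
  \begin{equation*}
    Y_t := g(t)^2 \big( \1_A \1_{[T/3,2T/3]}(t) + \1_{\Omega \setminus A} \1_{[2T/3,T]}(t) \big).
  \end{equation*}
  This process is continuous and adapted, depends only on $W^1$, and solves $\mathrm{d}Y_t = 2 g'(t) \sqrt{|Y_t|} \dd t$.

  Let $\Pi := I \1_{(T/3,T]}$ and $X := X^{b,\sigma,x}$. On $[T/3,T]$, the processes $X(W)$ and $X(W^\Pi)$ solve the same Lipschitz equation with the same Brownian increments. They agree from their first meeting in this interval onwards, so their difference does not change sign there. With probability $\frac12$, exactly one of $W$ and $W^\Pi$ belongs to $A$. In that case, $Y(W) - Y(W^\Pi)$ takes the values $1$ and $-1$, in some order, at the times $T/2$ and $5T/6$. Then $|X - (x+Y)|_\infty \geq \frac12$ must hold at $W$ or at $W^\Pi$. These two events have the same probability, which is therefore at least $\frac14$.
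\end{proof}

Thus pathwise uniqueness cannot be omitted from~\cite[Lemma~3.3]{KPT25} when $k=1$. We leave open the description of the closure in that dimension. The question of density, however, is now settled for all dimensions.

\begin{corollary}
  Suppose Assumption~\ref{ass: networks}. The solutions to neural SDEs are dense in $\cS^p_K$ if and only if $k \geq \max(2,d)$.
\end{corollary}

\begin{proof}
  If $k \geq \max(2,d)$, every process has noise dimension at most $k$, and Theorem~\ref{thm: main} gives density. If $2 \leq k < d$, the same theorem shows that the family in Example~\ref{ex: full dimension} is not a limit of neural SDEs. If $k = 1$, the family $(x + Y)_{x \in K}$ from Proposition~\ref{prop: dimension one} is not such a limit.
\end{proof}

\end{document}
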